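# Rademacher Averages and Sample Complexity of Learning with the Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Rademacher inequalities for the matrix trace norm remain true for the tensor nuclear norm. We first show that the matrix sample complexity $\Theta(\log n)$ does not extend: for tensors of order at least four, distribution-free learning can require $(\log n)^{1.29}$ examples. We then prove that the nuclear norm of third-order tensors has no finite cotype, which answers a question going back to Pisier. Both results rest on a sharp bound for random projections of tensors. Finally, we prove the type-2 conjecture of Bandeira, Gopi, Jiang, Lucca, and Rothvoss for tensors of order $K$ and all $p\ge 2\lceil K/2\rceil$, where previously $p\ge 2K$ was required. The conjecture remains open for smaller $p$, where we improve the best exponent.

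## 1 Introduction

Trace norm regularization is a standard way to learn from matrix data. One reason is a guarantee that needs no distributional assumption. If $n\times n$ covariates have bounded spectral norm, then $O(\log n)$ examples suffice to compete, at any fixed accuracy, with all weights of bounded trace norm.

For tensors, the direct counterpart of the trace norm is the *tensor nuclear norm*. It has been analyzed for randomly sampled entries (Yuan and Zhang, 2016) and for Gaussian covariates (Raskutti et al., 2019). Much less is known for arbitrary bounded covariates. There the risk is controlled by the *type-2 constant* of the tensor spectral norm, which Bandeira et al. (2025) conjectured to be polylogarithmic. The known upper bounds are polynomial in $n$. To our knowledge, the only known lower bound is the one inherited from matrices.

The dual question concerns *cotype*, which measures how much cancellation a randomly signed sum of weights can have. The trace norm has cotype 2, and the same property for tensors would imply the conjectured polylogarithmic bound. Whether the third-order nuclear norm has any finite cotype is a question that goes back to Pisier (1992) and was left open by Briët et al. (2012).

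In this paper, we show that neither matrix property extends to tensors. More specifically, we construct $(\log n)^{\beta-o(1)}$ bounded covariates on which the nuclear norm ball fits random labels almost perfectly. Here $\beta>1.29$ at order four, and $\beta\to\log_2 3$ as the order grows. We also show that the third-order nuclear norm has no finite cotype. In the opposite direction, we improve the upper bound on the type-2 constant.

Section 2 sets up the learning problem and reviews earlier bounds. Section 3 presents the random projection lemma used in both constructions. Section 4 states the main results, and Section 5 lists what remains open. The proofs are in the appendices.

### Notation

We identify a real $K$-way tensor $\mathcal X$ with the $K$-linear form $\mathcal X(u_1,\dots,u_K)=\langle\mathcal X,u_1\otimes\cdots\otimes u_K\rangle$. For $2\le p<\infty$, define the dual pair of norms
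$$
\|\mathcal X\|_{\mathrm{op},p}=\sup_{\|u_k\|_p\le1}\mathcal X(u_1,\dots,u_K),\qquad
\|\mathcal W\|_{\mathrm{nuc},p}=\inf\Big\{\sum_j\prod_k\|u_{jk}\|_p:\ \mathcal W=\sum_j\bigotimes_k u_{jk}\Big\}.
$$
For $p=2$ we omit $p$ and obtain the spectral and nuclear norms. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, and the Euclidean norm of a vector is $|\cdot|$.

For a partition $P$ of $[K]$, let $\|\mathcal X\|_P$ be the spectral norm of the $|P|$-way tensor obtained by merging the modes in each block. The finest partition gives $\|\mathcal X\|_{\mathrm{op}}$ and the coarsest gives $\|\mathcal X\|_{\mathrm F}$. The Kronecker product $\mathcal X\boxtimes\mathcal Y$ of two $K$-way tensors is again $K$-way. Inner products are multiplicative under $\boxtimes$, and nuclear norms are submultiplicative.

The $\sigma_i$ are independent uniform signs. For a random variable $Z$, we write $[Z]_q=(\mathbb E|Z|^q)^{1/q}$. The constants $c,C>0$ are absolute, while $c_K,C_K$ depend only on $K$. Their values may change between lines.

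## 2 Learning with Nuclear Norm Constraints

### 2.1 Problem Formulation

We observe i.i.d. examples $(\mathcal X_i,y_i)$, $i=1,\dots,m$, where $\mathcal X_i\in\mathbb R^{n\times\cdots\times n}$ is $K$-way and $\|\mathcal X_i\|_{\mathrm{op},p}\le1$. The loss $l$ is $\Lambda$-Lipschitz in its first argument, and the risk is $R(\mathcal W)=\mathbb E\,l(\langle\mathcal W,\mathcal X\rangle,y)$. Let $\hat{\mathcal W}$ and $\mathcal W^0$ minimize the empirical and true risks subject to $\|\mathcal W\|_{\mathrm{nuc},p}\le B$.

The type-2 constant $\tau_{K,p}(n)$ is the least $\tau$ such that every finite family of tensors satisfies
$$
\mathbb E\Big\|\sum_i\sigma_i\mathcal X_i\Big\|_{\mathrm{op},p}\le\tau\Big(\sum_i\|\mathcal X_i\|_{\mathrm{op},p}^2\Big)^{1/2}.
$$
Symmetrization, contraction, and duality reduce the excess risk to this Rademacher average (see Wimalawarne et al., 2015, Lemma 1, for the tensor formulation):
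$$
\mathbb E R(\hat{\mathcal W})-R(\mathcal W^0)\le\frac{2\Lambda B}{m}\,\mathbb E\Big\|\sum_i\sigma_i\mathcal X_i\Big\|_{\mathrm{op},p}\le\frac{2\Lambda B\,\tau_{K,p}(n)}{\sqrt m}.\tag{1}
$$

### 2.2 Matrix Trace Norm

A family of norms has *cotype* $q\in[2,\infty)$ if, with a constant independent of $m$ and the dimension,
$$
\Big(\sum_{i=1}^m\|\mathcal W_i\|^q\Big)^{1/q}\le C_q\Big[\Big\|\sum_{i=1}^m\sigma_i\mathcal W_i\Big\|\Big]_2 .\tag{2}
$$
By the work of Tomczak-Jaegermann (1974), $\tau_{2,2}(n)=\Theta(\sqrt{\log n})$ and the trace norm has cotype 2.

The two notions are linked. The type-2 constant of a norm is at most $O(\log\dim)$ times the cotype-2 constant of its dual (Pisier, 1989). Thus cotype 2 for the tensor nuclear norm would give $\tau_{K,2}(n)\le C_K\log n$.

### 2.3 Tensor Nuclear Norms

The tensors $e_i\otimes e_1\otimes\cdots\otimes e_1$ show that $\tau_{K,p}(n)\ge n^{1/2-1/p}$. The type-2 conjecture states that this is tight up to logarithmic factors for all $p\ge2$ (Bandeira et al., 2025; Bandeira et al., 2026, Conjecture 16). It is usually stated for symmetric tensors and Gaussian coefficients. Upper bounds transfer to that setting by polarization and by conditioning on the magnitudes of the coefficients.

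Up to logarithmic factors, the best previous upper bound is
$$
\tau_{K,p}(n)\lesssim n^{\frac12-\frac1{\max\{p,\,2K\}}}\tag{3}
$$
(Bandeira et al., 2025; Aden-Ali, 2025).

On the dual side, Briët et al. (2012) used locally decodable codes to show that the third-order norm $\|\cdot\|_{\mathrm{nuc},p}$ has no finite cotype when $p\ge3$. Their construction does not cover the usual nuclear norm, $p=2$.

## 3 Random Projection of Tensors

Let $S_k\in\mathbb R^{d\times N_k}$, $k\in[K]$, have independent $N(0,1/d)$ entries. For $\mathcal F\in\mathbb R^{N_1\times\cdots\times N_K}$, define
$$
(\mathsf S\mathcal F)(v_1,\dots,v_K)=\mathcal F(S_1^\top v_1,\dots,S_K^\top v_K).
$$
The next lemma describes how this map acts on both norms. The proofs for this section are in Appendix A.

**Lemma 1.**

(a) *For all $\mathcal F$ and $\mathcal W$, we have $\mathbb E\langle\mathsf S\mathcal F,\mathsf S\mathcal W\rangle=\langle\mathcal F,\mathcal W\rangle$ and*
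$$
\big[\|\mathsf S\mathcal W\|_{\mathrm{nuc}}\big]_2\le\min\big\{\|\mathcal W\|_{\mathrm{nuc}},\ d^{(K-1)/2}\|\mathcal W\|_{\mathrm F}\big\}.
$$

(b) *Let $d\ge D\ge2$ be integers. If $\|\mathcal F\|_P\le\lambda D^{(K-|P|)/2}$ for every partition $P$, then*
$$
\big[\|\mathsf S\mathcal F\|_{\mathrm{op}}\big]_2\le\lambda\big(1+C_K\sqrt{D/d}\big).
$$

By part (a), projection nearly erases a weight tensor of sufficiently small Frobenius norm, whatever its nuclear norm was. By part (b), the nuclear norm survives if it has a dual certificate with small partition norms. The leading constant $1$ in (b) allows us to project repeatedly.

Our certificates use the *cycle tensor* $\mathcal C$. For $K\ge3$, it is defined on $b\times b$ matrices by
$$
\mathcal C(U_1,\dots,U_K)=\operatorname{tr}(U_1\cdots U_K).
$$
Let $e(P)$ count the $k\in[K]$ for which $k$ and $k+1\pmod K$ lie in the same block of $P$.

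**Lemma 2.** *For every $K$-way tensor $\mathcal X$ and every partition $P$,*
$$
\|\mathcal X\boxtimes\mathcal C\|_P\le b^{e(P)/2}\|\mathcal X\|_P .
$$
*If all modes of $\mathcal X$ have dimension $b$, then, with $\gamma=2+\frac1{K-1}$,*
$$
\|\mathcal X\boxtimes\mathcal C\|_P\le b^{\gamma(K-|P|)/2}\|\mathcal X\|_{\mathrm{op}}.\tag{4}
$$

The modes of $\mathcal X\boxtimes\mathcal C$ in (4) have dimension $b^3$. Lemma 1 therefore compresses them to dimension about $b^\gamma$, where $\gamma<3$.

## 4 Theoretical Analysis of Rademacher Averages

The proofs for this section are in Appendix B. The first theorem shows that the matrix rate fails.

**Theorem 1.** *Let $K\ge4$ be even, and let $\beta_K=\log3/\log(2+\frac1{K-1})$. For all sufficiently large $n$, there are*
$$
m\ge c_K\Big(\frac{\log n}{\log\log n}\Big)^{\beta_K}
$$
*tensors $\mathcal X_i\in\mathbb R^{n\times\cdots\times n}$ of order $K$ with $\|\mathcal X_i\|_{\mathrm{op}}\le1$ and*
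$$
\mathbb E\Big\|\sum_{i=1}^m\sigma_i\mathcal X_i\Big\|_{\mathrm{op}}\ge(1-o(1))\,m .
$$
*In particular, $\tau_{K,2}(n)\ge(\log n)^{\beta_K/2-o(1)}$.*

Here $\beta_4>1.29$ and $\beta_K\to\log_23>1.58$. For odd $K\ge5$, appending a trivial mode gives the exponent $\beta_{K-1}$. The obstruction applies to every learning algorithm.

**Corollary 1.** *Let $m$ be as in Theorem 1. For any algorithm using at most $cm$ examples, there is a noiseless problem $y=\langle\mathcal W,\mathcal X\rangle$, with $\|\mathcal W\|_{\mathrm{nuc}}\le1$ and $\|\mathcal X\|_{\mathrm{op}}\le1$, on which its expected absolute prediction error is at least $c$.*

The next theorem settles the cotype question.

**Theorem 2.** *For every sufficiently large $m$, there are third-order tensors $\mathcal W_1,\dots,\mathcal W_m$, with mode dimension $m^{3m+1}$, such that*
$$
\mathbb E\Big\|\sum_{i=1}^m\sigma_i\mathcal W_i\Big\|_{\mathrm{nuc}}^2<C(\log m)^6\cdot\frac1m\sum_{i=1}^m\|\mathcal W_i\|_{\mathrm{nuc}}^2 .\tag{5}
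$$
*Consequently, $\ell_2\hat\otimes\ell_2\hat\otimes\ell_2$ has no finite cotype, and neither does the nuclear norm of any order $K\ge3$.*

This has a consequence for the design of regularizers. A space without finite cotype contains every $\ell_\infty^k$ with distortion arbitrarily close to one (Maurey and Pisier, 1976). Hence *every* finite-dimensional norm is within a factor $1+\varepsilon$ of $w\mapsto\|\Phi w\|_{\mathrm{nuc}}$, for some linear map $\Phi$ into third-order tensors. Sums of trace norms of linear images, such as the overlapped trace norm, are not universal in this sense, since they have cotype 2 with an absolute constant.

Finally, we improve the upper bound (3).

**Theorem 3.** *Let $K\ge2$, $2\le p<\infty$, and $s=\lceil K/2\rceil$. Then*
$$
\tau_{K,p}(n)\le 6s\,\sqrt{\log(2n+1)}\;n^{\frac12-\frac1{\max\{p,\,2s\}}}.
$$

This proves the type-2 conjecture for $p\ge K$ when $K$ is even, and for $p\ge K+1$ when $K$ is odd. For $p=2$ and $K\in\{3,4\}$, inequality (1) now gives excess risk $\varepsilon$ from $O(\Lambda^2B^2\sqrt n\log n/\varepsilon^2)$ examples. The dimension factors obtained from (3) are $n^{2/3}$ and $n^{3/4}$, respectively.

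## 5 Conclusion and Future Work

We have shown that the tensor nuclear norm has no finite cotype from order three, and superlogarithmic sample complexity from order four. We have also proved the type-2 conjecture for $p\ge2\lceil K/2\rceil$.

We have not settled that conjecture for $2\le p<2\lceil K/2\rceil$. At $p=2$, our lower bound is polylogarithmic and our upper bound is polynomial. Theorems 1 and 2 show that a general proof can neither attain the matrix rate nor rely on dimension-free cotype. It is also open whether $\tau_{3,2}(n)$ grows faster than $\sqrt{\log n}$.

## Appendix A

We use two elementary facts.

- **Fiber bound.** Summing over fibers and applying Cauchy–Schwarz shows that a $j$-way tensor with mode dimension $d$ satisfies $\|\mathcal Y\|_{\mathrm{nuc}}\le d^{(j-1)/2}\|\mathcal Y\|_{\mathrm F}$.
- **Net bound.** The unit sphere of $\mathbb R^D$ has a $\frac1{2K}$-net with at most $(1+4K)^D$ points. The spectral norm of a $K$-way tensor is at most twice its maximum absolute value on $K$-tuples of net points.

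*Proof of Lemma 1.* (a) The identity follows from independence and $\mathbb ES_k^\top S_k=I$. For a rank-one tensor, $[\prod_k|S_ku_k|]_2=\prod_k|u_k|$, so Minkowski's inequality gives the first bound. The second follows from the fiber bound and $\mathbb E\|\mathsf S\mathcal W\|_{\mathrm F}^2=\|\mathcal W\|_{\mathrm F}^2$.

(b) We first prove a crude bound in dimension $D$. Latała (2006, Theorem 1) showed that, for independent standard Gaussian vectors $g_k$ and $q\ge2$,
$$
[\mathcal F(g_1,\dots,g_K)]_q\le C_K\sum_Pq^{|P|/2}\|\mathcal F\|_P .
$$
Let $\mathsf S'$ be the random projection to dimension $D$, with matrices $S_k'$. For a unit vector $v_k$, the vector $\sqrt D\,S_k'^\top v_k$ is standard Gaussian. Taking $q=D$ gives $[(\mathsf S'\mathcal F)(v_1,\dots,v_K)]_D\le C_K\lambda$. We bound the $D$th power of the maximum over the net by the sum of $D$th powers, and obtain
$$
\big[\|\mathsf S'\mathcal F\|_{\mathrm{op}}\big]_2\le 2(1+4K)^KC_K\lambda.\tag{6}
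$$

For $J\subseteq[K]$, let $\mathcal F_J$ be $\mathcal F$ with the modes in $J$ contracted against independent standard Gaussian vectors. The norm of a scalar means its absolute value.

Projecting one mode cannot decrease the expected squared spectral norm. To see this, fix maximizing vectors in the other modes and use $\mathbb E|S'_kv|^2=|v|^2$. Inserting $e_1$ into the modes $J$ of $\mathsf S'\mathcal F$ and applying (6) therefore yields
$$
\big[\|\mathcal F_J\|_{\mathrm{op}}\big]_2\le C_K\lambda D^{|J|/2}.\tag{7}
$$

We now pass to dimension $d$. For a bounded set $V$ with $\rho=\sup_{v\in V}|v|$, the Chevet–Gordon inequality (Gordon, 1985) gives
$$
\mathbb E\sup_{v\in V}|S_kv|\le\rho+d^{-1/2}\,\mathbb E\sup_{v\in V}\langle g,v\rangle .
$$
By the Gaussian Poincaré inequality, the supremum on the left has variance at most $\rho^2/d$.

For disjoint $I,J\subseteq[K]$, let $a(I,J)$ be the $L^2$ norm of the spectral norm of $\mathcal F_J$ after its modes in $I$ are projected to dimension $d$. Take $k\notin I\cup J$ and condition on this tensor. Let $V$ be the symmetric set of vectors obtained by inserting unit vectors into all its modes except $k$. The preceding bounds and Minkowski's inequality give
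$$
a(I\cup\{k\},J)\le(1+d^{-1/2})\,a(I,J)+d^{-1/2}a(I,J\cup\{k\}).
$$
Iterating,
$$
a([K],\emptyset)\le(1+d^{-1/2})^K\sum_{J\subseteq[K]}d^{-|J|/2}a(\emptyset,J).
$$
The term $J=\emptyset$ is at most $\lambda$. By (7), the other terms sum to at most $C_K\lambda\sqrt{D/d}$. ∎

*Proof of Lemma 2.* Merge modes according to $P$. Split each test vector for $\mathcal X\boxtimes\mathcal C$ into subvectors indexed by the coordinates of $\mathcal C$. Bound each evaluation of $\mathcal X$ by $\|\mathcal X\|_P$ times the product of the subvector norms. Since $\mathcal C$ has nonnegative entries, this gives $\|\mathcal X\boxtimes\mathcal C\|_P\le\|\mathcal X\|_P\|\mathcal C\|_P$.

To bound $\|\mathcal C\|_P$, place a tensor of unit Frobenius norm on each block. Each of the $e(P)$ cycle edges inside a block is a partial trace, which multiplies the Frobenius norm by at most $\sqrt b$. The remaining edges join different tensors. Contracting two tensors along all their shared indices gives Frobenius norm at most the product of their norms. Repeating this shows $\|\mathcal C\|_P\le b^{e(P)/2}$.

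For (4), the fiber bound applied to each block gives $\|\mathcal X\|_P\le b^{(K-|P|)/2}\|\mathcal X\|_{\mathrm{op}}$. If $|P|\ge2$, the cycle leaves every block, so $e(P)\le K-|P|$. If $|P|=1$, then $e(P)=K$. In both cases $e(P)\le\frac K{K-1}(K-|P|)$. ∎

## Appendix B

*Proof of Theorem 1.* We encode the labels by alternating tensor products and random projections along a tree. A similar recursion is used to sketch polynomial kernels (Ahle et al., 2020). Here we must also read each label back with a form of bounded spectral norm.

Fix $m=3^T$ with $T$ large. For $t=0,\dots,T$, we construct random tensors $\mathcal X_1,\dots,\mathcal X_{3^t}$ of mode dimension $n_t$ and random unit vectors $w(\sigma)\in\mathbb R^{n_t}$, $\sigma\in\{\pm1\}^{3^t}$. For every $i$ and every fixed $\sigma$, they will satisfy
$$
\big[\|\mathcal X_i\|_{\mathrm{op}}\big]_2\le\Big(1+\frac{C_K}{\sqrt m}\Big)^t,\qquad
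\mathbb E\,\sigma_i\mathcal X_i\big(w(\sigma),\dots,w(\sigma)\big)\ge\Big(1-\frac{C_K}m\Big)^t.\tag{8}
$$
For $t=0$, take $n_0=2$, $\mathcal X_1=e_1^{\otimes K}-e_2^{\otimes K}$, $w(1)=e_1$, and $w(-1)=e_2$.

**Tripling the number of labels.** Condition on level $t$ and put $b=n_t$. For a label vector $\sigma=(\sigma^1,\sigma^2,\sigma^3)$ split into three equal groups, let
$$
u(\sigma)=w(\sigma^1)\otimes w(\sigma^2)\otimes w(\sigma^3).
$$
Suppose that $i$ is the $j$th index of group $g$. Let $\mathcal F_i$ be $\mathcal X_j\boxtimes\mathcal C$, where $\mathcal X_j$ acts on factor $g$ and $\mathcal C$ acts on the matrix formed by the other two factors. We transpose this matrix in the even-numbered modes, which changes no partition norm.

For unit vectors $y,z$, we have $\operatorname{tr}\big((yz^\top zy^\top)^{K/2}\big)=1$. Hence
$$
\mathcal F_i\big(u(\sigma),\dots,u(\sigma)\big)=\mathcal X_j\big(w(\sigma^g),\dots,w(\sigma^g)\big).\tag{9}
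$$

**Compressing.** Put $D=\lceil b^\gamma\rceil$, $d=mD$, and $n_{t+1}=md$. Draw $S_1,\dots,S_m\in\mathbb R^{d\times b^3}$ with independent $N(0,1/d)$ entries. Let $w'(\sigma)$ be the vector $(S_1u(\sigma),\dots,S_mu(\sigma))$ normalized to unit length. For $v_k=(v_{k1},\dots,v_{km})\in(\mathbb R^d)^m$, define
$$
\mathcal X_i'(v_1,\dots,v_K)=m^{-K/2}\sum_{l_1,\dots,l_K\text{ distinct}}\mathcal F_i\big(S_{l_1}^\top v_{1l_1},\dots,S_{l_K}^\top v_{Kl_K}\big).
$$
Let $a_l$ be the spectral norm of the summand indexed by $l=(l_1,\dots,l_K)$. Cauchy–Schwarz gives $\|\mathcal X_i'\|_{\mathrm{op}}^2\le m^{-K}\sum_la_l^2$. Each summand uses independent matrices. Thus Lemma 1(b) and (4) give, conditionally,
$$
\big[\|\mathcal X_i'\|_{\mathrm{op}}\big]_2\le(1+C_K/\sqrt m)\,\|\mathcal X_j\|_{\mathrm{op}}.
$$
This proves the first part of (8) at level $t+1$.

For the second part, fix $\sigma$. Write $u=u(\sigma)$, $q_l=|S_lu|^2$, and $Z=\sum_lq_l$. Given all the vectors $S_lu$, the matrices $S_l$ are independent with means $(S_lu)u^\top$. So $S_l^\top S_lu$ has conditional mean $q_lu$. By multilinearity,
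$$
\mathbb E\,\mathcal X_i'\big(w'(\sigma),\dots,w'(\sigma)\big)=\kappa\,\mathcal F_i(u,\dots,u),
$$
where
$$
\kappa=\frac{m(m-1)\cdots(m-K+1)}{m^{K/2}}\;\mathbb E\big[q_1\cdots q_KZ^{-K/2}\big].
$$
The $q_l$ are i.i.d. $\chi^2_d/d$ variables, so $\kappa$ does not depend on $u$. Moreover, $\mathbb E[q_1\cdots q_K]=1$ and $\mathbb E[q_1\cdots q_KZ]=m+2K/d$. Jensen's inequality under the probability density $q_1\cdots q_K$ gives
$$
\mathbb E\big[q_1\cdots q_KZ^{-K/2}\big]\ge(m+2K/d)^{-K/2}.
$$
Hence $\kappa\ge1-C_K/m$. Together with (9), this completes the induction.

**Choosing a realization.** Since $T=\log_3m$, the bounds in (8) at level $T$ are at most $1+\eta$ and at least $1-\eta$, for some $\eta=o(1)$. The second bound implies $\mathbb E\|\mathcal X_i\|_{\mathrm{op}}\ge1-\eta$. Therefore $\mathbb E(\|\mathcal X_i\|_{\mathrm{op}}-1)^2\le5\eta$.

Replace each $\mathcal X_i$ by $\mathcal X_i/\max\{1,\|\mathcal X_i\|_{\mathrm{op}}\}$. This changes it by at most $\sqrt{5\eta}$ in expected spectral norm. Evaluating $\sum_i\sigma_i\mathcal X_i$ at $w(\sigma)$ shows that some realization satisfies
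$$
\mathbb E_\sigma\Big\|\sum_i\sigma_i\mathcal X_i\Big\|_{\mathrm{op}}\ge(1-\eta-\sqrt{5\eta})\,m .
$$

Finally, $\log n_{t+1}\le\gamma\log n_t+\log(2m^2)$, so
$$
\log n_T\le C\gamma^T\log m=Cm^{1/\beta_K}\log m.
$$
Given $n$, take the largest $T$ for which the right side is at most $\log n$, and pad the tensors with zeros. ∎

*Proof of Corollary 1.* Elton (1983) proved the following for an absolute $c_0>0$. If $m$ vectors in the unit ball of a real normed space satisfy $\mathbb E\|\sum_i\sigma_i\mathcal X_i\|\ge m/2$, then there is a set $I$ with $|I|\ge c_0m$ such that
$$
\Big\|\sum_{i\in I}a_i\mathcal X_i\Big\|\ge c_0\sum_{i\in I}|a_i|\qquad\text{for all real }a_i .
$$
By Hahn–Banach, for each $\sigma\in\{\pm1\}^I$ there is $\mathcal W_\sigma$ with $\|\mathcal W_\sigma\|_{\mathrm{nuc}}\le1$ and $\langle\mathcal W_\sigma,\mathcal X_i\rangle=c_0\sigma_i$ on $I$.

Choose $\sigma$ uniformly and draw covariates uniformly from $\{\mathcal X_i:i\in I\}$. After at most $|I|/2$ examples, a fresh covariate is unseen with probability at least $1/2$. On that event, every prediction has expected absolute error at least $c_0$. Some $\sigma$ therefore gives error at least $c_0/2$. ∎

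Theorem 2 needs two tensors $\mathcal Q$ and $\mathcal A$ such that $\mathcal Q\pm\mathcal A$ have nuclear norm about one, while $\mathcal A$ has nearly unit nuclear norm and much smaller Frobenius norm than $\mathcal Q$. The next lemma supplies them, with a logarithmic loss. In it and in the proof of Theorem 2, $K=3$.

**Lemma 3.** *Let $b$ be sufficiently large and $N=b^4$. There are unit vectors $x_a,y_a,z_a\in\mathbb R^b$ and signs $\xi_a$, $a\in[N]$, with the following property. Put*
$$
\mathcal Z_a=(x_ay_a^\top)\otimes(y_az_a^\top)\otimes(z_ax_a^\top),\qquad
\mathcal Q=\frac1N\sum_a\mathcal Z_a,\qquad
\mathcal A=\frac1N\sum_a\xi_a\mathcal Z_a,
$$
*and $\bar\xi=\frac1N\sum_a\xi_a$. Then*
$$
\|\mathcal Q\|_{\mathrm F}^2\le b^{-3}(1+8/b),\qquad \bar\xi^2\le 8/N,\qquad \tfrac12\le N\|\mathcal A\|_{\mathrm F}^2\le2,\qquad \|N\mathcal A\|_{\mathrm{op}}\le C\log^3b .
$$

*Proof of Lemma 3.* Draw all vectors independently and uniformly from $\{\pm b^{-1/2}\}^b$, and draw independent uniform signs.

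**The first three bounds.** We have $\langle\mathcal C,\mathcal Z_a\rangle=1$, $\|\mathcal C\|_{\mathrm F}^2=b^3$, and
$$
\langle\mathcal Z_a,\mathcal Z_{a'}\rangle=\langle x_a,x_{a'}\rangle^2\langle y_a,y_{a'}\rangle^2\langle z_a,z_{a'}\rangle^2\in[0,1].
$$
For $a\ne a'$, this inner product has mean $b^{-3}$. Thus $\|\mathcal Q\|_{\mathrm F}^2-b^{-3}$ has mean at most $1/N$, and it is nonnegative by Cauchy–Schwarz. Also $\mathbb E\bar\xi^2=1/N$. By Markov's inequality, each of the first two bounds fails with probability at most $1/8$. The variable $N\|\mathcal A\|_{\mathrm F}^2$ has mean $1$ and variance at most $2b^{-3}$, so the third fails with probability $o(1)$.

**Sums over small subsets.** Put $h=C\log b$. We claim that, with probability $1-o(1)$,
$$
\Big\|\sum_{a\in I}\epsilon_ax_ay_a^\top\Big\|_{\mathrm F}\le h\sqrt{|I|}\qquad\text{for all }|I|\le b^2\text{ and all signs }\epsilon_a.\tag{10}
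$$
Fix the signs and a set $I$ of size $j\ge1$, and let $t^2=2j\log(2N)$. Let $G$ be the $b\times j$ matrix with columns $x_a$, $a\in I$. The standard bound for sign matrices (Vershynin, 2018, Theorem 4.4.5) gives
$$
\|G\|_{\mathrm{op}}\le C(\sqrt b+\sqrt j+t)/\sqrt b
$$
with probability at least $1-2e^{-t^2}$.

Given $G$, the sum in (10) is a linear image $M\zeta$ of the vector $\zeta$ of signs defining the $y_a$. Here $\|M\|_{\mathrm F}=\sqrt j$ and $\|M\|_{\mathrm{op}}=\|G\|_{\mathrm{op}}/\sqrt b$. By Hsu et al. (2012),
$$
|M\zeta|\le\|M\|_{\mathrm F}+\sqrt2\,t\|M\|_{\mathrm{op}}
$$
with probability at least $1-e^{-t^2}$. The square of the last term is at most $Cj\log b\,(b^{-1}+jb^{-2}\log b)\le Cj\log^2b$. There are at most $(2N)^j$ choices of $I$ and signs, so a union bound proves (10). The same argument applies to $y_az_a^\top$ and $z_ax_a^\top$.

**The spectral norm.** Condition on these three events. If $\|U\|_{\mathrm F}=1$, then (10) shows that the $j$th largest of the numbers $|x_a^\top Uy_a|$ is at most $h/\min\{\sqrt j,b\}$. The same holds for the other two pairs.

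Fix $U_1,U_2,U_3$ of unit Frobenius norm. Each $f_a=\mathcal Z_a(U_1,U_2,U_3)$ is a product of three such factors. Let $I$ collect the indices of the $b^2$ largest absolute values of each factor, so that $|I|\le3b^2$. By Hölder's inequality,
$$
\sum_{a\in I}|f_a|\le h^3\sum_{j\le3b^2}\min\{\sqrt j,b\}^{-3}\le3h^3 .
$$
Outside $I$, we have $\sum_{a\notin I}f_a^2\le N(h/b)^6=h^6/b^2$. Hoeffding's inequality then gives
$$
\Pr\Big(\Big|\sum_a\xi_af_a\Big|>8h^3\Big)\le2e^{-25b^2/2}.
$$
A union bound over at most $13^{3b^2}$ triples of net points gives $\|N\mathcal A\|_{\mathrm{op}}\le16h^3$ with probability $1-o(1)$. All four bounds therefore hold together with positive probability. ∎

*Proof of Theorem 2.* Take $b=m^2$ and $d=b^{(3m+1)/2}=m^{3m+1}$. With the tensors of Lemma 3, define
$$
\mathcal M_i=\mathcal Q^{\boxtimes(i-1)}\boxtimes\mathcal A\boxtimes\mathcal Q^{\boxtimes(m-i)},\qquad
\mathcal F_i=\mathcal C^{\boxtimes(i-1)}\boxtimes(N\mathcal A)\boxtimes\mathcal C^{\boxtimes(m-i)}.
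$$
Let $\mathcal W_i=\mathsf S\mathcal M_i$, using one random projection to dimension $d$ for all $i$.

**Each tensor survives the projection.** Apply the first part of Lemma 2 a total of $m-1$ times, and use $\|N\mathcal A\|_P\le\|N\mathcal A\|_{\mathrm F}\le\sqrt2\,b^2$. For $m\ge5$, this gives
$$
\|\mathcal F_i\|_P\le
\begin{cases}
C\log^3m,&|P|=3,\\
\sqrt2\,b^{(m+3)/2}\le\sqrt{2d},&|P|=2,\\
\sqrt2\,b^{(3m+1)/2}=\sqrt2\,d,&|P|=1.
\end{cases}
$$
Lemma 1(b) with $D=d$ yields $[\|\mathsf S\mathcal F_i\|_{\mathrm{op}}]_2\le C\log^3m$. Since $\langle\mathcal C,\mathcal Q\rangle=1$, Lemma 1(a) gives
$$
\mathbb E\langle\mathsf S\mathcal F_i,\mathcal W_i\rangle=\langle\mathcal F_i,\mathcal M_i\rangle=N\|\mathcal A\|_{\mathrm F}^2\ge\tfrac12 .
$$
By duality and Cauchy–Schwarz,
$$
\mathbb E\|\mathcal W_i\|_{\mathrm{nuc}}^2\ge c/\log^6m.\tag{11}
$$

**The signed sum stays bounded.** Expanding the Kronecker product gives
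$$
\sum_i\sigma_i\mathcal M_i=(\mathcal Q+\sigma_1\mathcal A)\boxtimes\cdots\boxtimes(\mathcal Q+\sigma_m\mathcal A)-\mathcal Q^{\boxtimes m}-\mathcal E_\sigma,\tag{12}
$$
where $\mathcal E_\sigma$ collects the terms with at least two factors $\mathcal A$.

The tensor $\mathcal Q+\sigma_i\mathcal A=\frac1N\sum_a(1+\sigma_i\xi_a)\mathcal Z_a$ is a nonnegative combination of unit rank-one tensors. Its nuclear norm is therefore at most $1+\sigma_i\bar\xi$. So the first term of (12) has mean squared nuclear norm at most $(1+\bar\xi^2)^m\le2$. The second term has nuclear norm at most $1$.

For the third term, put $\alpha=2b^{-4}$ and $\theta=b^{-3}(1+8/b)$. Distinct monomials in $\sigma$ are orthogonal, so
$$
\mathbb E_\sigma\|\mathcal E_\sigma\|_{\mathrm F}^2
\le\sum_{j\ge2}\binom mj\alpha^j\theta^{m-j}
\le\frac{m^2}2\alpha^2(\alpha+\theta)^{m-2}
\le2m^2b^{-3m-2}\Big(1+\frac{10}b\Big)^m\le\frac4{d^2}.
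$$
Now apply Lemma 1(a), using its nuclear norm bound on the first two terms and its Frobenius norm bound on the third. We obtain
$$
\mathbb E_{\mathsf S}\mathbb E_\sigma\Big\|\sum_i\sigma_i\mathcal W_i\Big\|_{\mathrm{nuc}}^2\le(\sqrt2+1+2)^2<20 .
$$
Together with (11), this shows that (5) holds in expectation over $\mathsf S$ for a suitable $C$. It therefore holds for some realization.

If (2) held for some finite $q$, then (5) and the power mean inequality would give $m^{1/q}\le CC_q\log^3m$ for all large $m$, which is impossible. Appending trivial modes extends the conclusion to every $K\ge3$. ∎

Theorem 3 uses a form of the multilinear Hardy–Littlewood inequality (Praciano-Pereira, 1981). We include a proof of the version we need.

**Lemma 4.** *A $j$-way tensor $\mathcal B$ with mode dimension $n$ satisfies*
$$
\|\mathcal B\|_{\mathrm F}\le2^{(j-1)/2}\,n^{(j/p-1/2)_+}\,\|\mathcal B\|_{\mathrm{op},p}.
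$$

*Proof of Lemma 4.* Assume $\|\mathcal B\|_{\mathrm F}=1$. The squared entries form a probability distribution $\mu$ on $[n]^j$. Let its marginals be $\mu_k$, with entropies $h_k$, and assume that $h_1$ is the largest.

For $k\ge2$, let $u_k$ have entries $\pm\mu_k(a)^{1/p}$ with independent random signs. Let $u_1$ have entries $\pm\mu_1(a)^{1/p}$, with signs chosen to maximize $\mathcal B(u_1,\dots,u_j)$. All these vectors have unit $\ell_p$ norm. Apply Khintchine's inequality in $j-1$ modes, then Cauchy–Schwarz, and then Jensen's inequality:
$$
\begin{aligned}
2^{(j-1)/2}\|\mathcal B\|_{\mathrm{op},p}
&\ge\sum_{a_1}\mu_1(a_1)^{1/p}\Big(\sum_{a_2,\dots,a_j}\mu(a)\prod_{k\ge2}\mu_k(a_k)^{2/p}\Big)^{1/2}\\
&\ge\mathbb E_{a\sim\mu}\Big[\mu_1(a_1)^{-1/2}\prod_k\mu_k(a_k)^{1/p}\Big]
\ge\exp\Big(\frac{h_1}2-\frac1p\sum_kh_k\Big).
\end{aligned}
$$
The claim follows from $0\le h_k\le h_1\le\log n$. ∎

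*Proof of Theorem 3.* We represent each tensor by a matrix acting on many copies of the test vectors. Related liftings were used for codes and hypergraphs by Kerenidis and de Wolf (2004) and Briët and Gopi (2020). We control the variance only on the lifted test vectors, so we need no bound on the spectral norms of the matrices.

**A matrix inequality.** Let $H_i$ be symmetric $L\times L$ matrices, and let $\Psi$ be a set of unit vectors with $\sum_i|H_i\psi|^2\le V$ for all $\psi\in\Psi$. Tropp (2012, Corollary 3.3) showed that
$$
\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}
$$
for a fixed symmetric $H$ and a random symmetric $Y$. Since $\log\mathbb Ee^{\theta\sigma_iH_i}\preceq\theta^2H_i^2/2$, repeated application gives
$$
\mathbb E\operatorname{tr}\exp\Big(\theta\sum_i\sigma_iH_i-\frac{\theta^2}2\sum_iH_i^2\Big)\le L.
$$
For symmetric $Y$ and unit $\psi$, we have $\psi^\top Y\psi\le\log\operatorname{tr}e^Y$. Applying Jensen's inequality and optimizing over $\theta>0$ yields
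$$
\mathbb E\sup_{\psi\in\Psi}\sum_i\sigma_i\psi^\top H_i\psi\le\sqrt{2V\log L}.\tag{13}
$$

**The lifting.** By appending a trivial mode, we may assume $K=2s$. Put
$$
\rho=\sqrt2\,n^{1/2-1/p},\qquad \nu=1-\frac2{\max\{p,2s\}},\qquad N=\lceil4sn^\nu\rceil .
$$
Given $u_1,\dots,u_{2s}$ in the unit $\ell_p$ ball, define
$$
\phi_k=(u_k/\rho,\ u_{s+k}/\rho,\ r_k)\in\mathbb R^{2n+1},\qquad k\in[s],
$$
where $r_k\ge0$ makes $|\phi_k|=1$. This is possible because each $|u_k|\le n^{1/2-1/p}$. Let $\phi=\bigotimes_k\phi_k$ and $\psi=\bigotimes_k\phi_k^{\otimes N}$.

For $y\in\mathbb R^{2n+1}$, let $y'$ denote its first $n$ coordinates and $y''$ the next $n$. Associate with $\mathcal X$ the matrix $A$ defined by
$$
\Big\langle\bigotimes_ky_k,\ A\bigotimes_kz_k\Big\rangle=\rho^{2s}\,\mathcal X(y_1',\dots,y_s',z_1'',\dots,z_s'').
$$
For $t\in[N]^s$, let $A^{(t)}$ act as $A$ on the factors $(k,t_k)$, $k\in[s]$, of the space containing $\psi$, and as the identity on the other factors. Set $\bar A=N^{-s}\sum_tA^{(t)}$ and $H=(\bar A+\bar A^\top)/2$. Then
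$$
\psi^\top H\psi=\mathcal X(u_1,\dots,u_{2s}).
$$

**The variance.** For $t,t'\in[N]^s$, let $J=\{k:t_k=t_k'\}$. The inner product $\langle A^{(t)}\psi,A^{(t')}\psi\rangle$ is the squared norm of $A\phi$ after contraction with $\phi_k$ for every $k\notin J$. It therefore equals $\rho^{2|J|}\|\mathcal B_J\|_{\mathrm F}^2$, where $\mathcal B_J$ is $\mathcal X$ with $u_k$ inserted in every mode $k\in[2s]\setminus J$. In particular, $\|\mathcal B_J\|_{\mathrm{op},p}\le\|\mathcal X\|_{\mathrm{op},p}$.

At most a fraction $N^{-|J|}$ of the pairs $(t,t')$ have agreement set $J$. Moreover, $(2j/p-1)_+\le j(2/p-1/s)_+$ for $j\le s$. Lemma 4 thus gives
$$
|\bar A\psi|^2\le\sum_{J\subseteq[s]}\Big(\frac{\rho^2}N\Big)^{|J|}\|\mathcal B_J\|_{\mathrm F}^2
\le\Big(1+\frac{4n^\nu}N\Big)^s\|\mathcal X\|_{\mathrm{op},p}^2
\le e\,\|\mathcal X\|_{\mathrm{op},p}^2 .
$$
Exchanging the two halves of the modes gives the same bound for $\bar A^\top$, and hence for $H$.

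Apply this lifting to every $\mathcal X_i$. We can then use (13) with $V=e\sum_i\|\mathcal X_i\|_{\mathrm{op},p}^2$ and
$$
\log L=sN\log(2n+1)\le5s^2n^\nu\log(2n+1).
$$
The theorem follows because $\sqrt{10e}<6$. ∎
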